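\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\ruleset}[1]{\textsc{#1}}
\newcommand{\cclass}[1]{\ensuremath{\mathrm{#1}}}
\newcommand{\no}[1]{\overline{#1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Partitioned Formula Games:\\ Hardness in 3-CNF and a Trichotomy for Clause Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Divide the variables of a CNF formula evenly between two players, who take turns assigning their own variables in any order. The first player wants the formula to be true and the second wants it to be false. Schaefer proved in 1976 that this game is \cclass{PSPACE}-complete. Rahman and Watson showed that it is hard on 5-CNF formulas and easy on 2-CNF formulas. We close this gap: the game is \cclass{PSPACE}-complete on 3-CNF formulas. This holds even if each variable occurs in a bounded number of clauses, and even if the losing player may skip $N^{1-\varepsilon}$ turns, where each player owns $N$ variables and $\varepsilon>0$ is fixed. We then classify every family of formulas that is specified by the permitted numbers of positive and negative literals in a clause and is closed under deleting literals. On each such family the game is in \cclass{P}, \cclass{NP}-complete, or \cclass{PSPACE}-complete. The middle case does not occur when the order of play is prescribed. We also show that Burke's ruleset \ruleset{either-local-same} is \cclass{PSPACE}-complete on 2-CNF formulas.
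\end{abstract}

\section{Introduction}

\subsection{Formula Games}

The quantified Boolean formula problem, \ruleset{QBF}, is a game in which two players assign variables in a prescribed order. Most board games prescribe no such order, so it is useful to have hard formula games with freer rules. Burke \cite{Burke} organizes eight formula games by three \emph{toggles}: whether a player chooses the value to assign, whether a player chooses the variable, and whether the two goals differ. He proposes two directions for further work. One is to add toggles, such as a partition of the variables between the players. The other is to determine whether hardness survives on 3-CNF formulas. Our main result concerns the game where these two directions meet.

We write $1$ and $0$ for the truth values. The variables of a clause are distinct, and their number is its \emph{width}. A $k$-CNF formula has clauses of width at most $k$.

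\subsection{Partitioned Variables}

\begin{definition}[Partitioned CNF]
A starting position of \emph{\ruleset{Partitioned CNF}} consists of disjoint sets $X$ and $Y$ of $N\ge1$ variables each, and a CNF formula $f$ over $X\cup Y$. The player True owns $X$ and the player False owns $Y$. They alternate, with True starting. A move gives either value to any unassigned variable owned by the mover. True wins if the final assignment satisfies $f$, and False wins if it does not.
\end{definition}

This is Burke's \ruleset{either-anywhere-different} with ownership added. We call True ``he'' and False ``she''. A variable that does not occur in $f$ is a \emph{dummy}. The name of a ruleset also denotes the problem of deciding its winner. Our reduction starts from the following result.

\begin{theorem}[Schaefer \cite{SchaeferGames}]
\label{thm:schaefer}
\ruleset{Partitioned CNF}, with no bound on the width, is \cclass{PSPACE}-complete.
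\end{theorem}

\subsubsection{Sample Game}
\label{sec:sample}

Let $X=\{x_1,x_2\}$, $Y=\{y_1,y_2\}$ and $f=(y_1\vee y_2\vee\no{x_1})\wedge(\no{y_1}\vee\no{y_2}\vee x_1)$.

\begin{itemize}
\item True would lose by starting on $x_1$, since the surviving clause would contain only variables of False. He waits by assigning the dummy $x_2$.
\item False has no waiting move. Say she sets $y_2=1$, leaving $\no{y_1}\vee x_1$.
\item True copies her value, $x_1=1$, and wins.
\end{itemize}

Although False has two variables, whichever she plays first reveals all that True needs to know. Our reduction magnifies this effect.

\subsection{Earlier Work on Clause Width}

Rahman and Watson \cite{RW} proved that \ruleset{Partitioned CNF} is \cclass{PSPACE}-complete on 5-CNF formulas and in \cclass{P} on 2-CNF formulas. We know of no later improvement to either bound.

More is known when the variables are shared. There, hardness has been proved for width 11 \cite{SchaeferGames}, width 6 \cite{AO}, width 5 \cite{RW} and width 4 \cite{Galliot}. At width 3 the shared game is in \cclass{P} for positive formulas \cite{GGS}, and Rahman and Watson conjectured that it is tractable in general \cite{RW3}.

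\section{Two Refinements of the Ruleset}

\subsection{Margins}

Many reductions for free-order games depend on who makes the last move. Ours does not, in the following strong sense.

\begin{definition}[Margin]
A player \emph{wins with margin $h$} if that player can win whoever starts, even when the opponent may skip up to $h$ turns. A player with no variables left is passed over at no cost, and play continues until all variables are assigned.
\end{definition}

\subsection{Clause Types}

A clause has \emph{type} $(i,j)$ if it has $i$ positive and $j$ negative literals. A set $\Gamma$ of types is \emph{closed} if lowering either coordinate of a type in $\Gamma$ gives another type in $\Gamma$. This is a natural requirement, because moves delete literals from clauses. A \emph{$\Gamma$-formula} is a CNF formula whose clauses all have types in $\Gamma$. For example, Horn formulas have $i\le1$ and dual Horn formulas have $j\le1$.

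\subsection{Partitioned CNF Categorized}

Section \ref{sec:hard} proves hardness at width 3, with bounded occurrences and a large margin. Section \ref{sec:types} determines the complexity for every closed $\Gamma$, as shown in Table \ref{table:main}. For comparison, the table includes the classical classification of \ruleset{QBF} \cite{SchaeferSAT, CKS}. The 2-CNF entry for \ruleset{Partitioned CNF} is due to \cite{RW}.

\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{|l||c|c|}
\hline
closed family (first row that applies) & \ruleset{QBF} & \ruleset{Partitioned CNF}\\ \hline\hline
2-CNF, Horn, or dual Horn & in \cclass{P} & in \cclass{P}\\ \hline
clauses of width $\ge3$ are all positive & \cclass{PSPACE}-complete & \cclass{NP}-complete\\ \hline
clauses of width $\ge3$ are all negative & \cclass{PSPACE}-complete & \cclass{NP}-complete\\ \hline
all others, including 3-CNF & \cclass{PSPACE}-complete & \cclass{PSPACE}-complete\\ \hline
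\end{tabular}
\end{center}
\caption{Complexities by clause type}
\label{table:main}
\end{table}

Section \ref{sec:els} is independent of the others. It answers Burke's 3-CNF question for \ruleset{either-local-same}.

\section{Ballots}
\label{sec:ballots}

\subsection{Why Splitting Clauses Fails}

The usual way to shorten a clause $A\vee A'$ is to \emph{split} it into $(A\vee s)\wedge(\no{s}\vee A')$, with $s$ a new variable. A clause of width $w>3$ becomes a 3-CNF formula with $w-3$ new variables. True must own these variables and needs to keep them until False has made her decisions. To keep the two sides equal, False must receive just as many new variables. If these are dummies, she plays them first, and True has to commit too early.

We therefore give False many variables that together carry a single decision. True may take the value of any one of them as that decision, so the first one she plays reveals it. The difficulty is that True needs further variables to express ``any one of them'' in 3-CNF, and he must use fewer than False receives.

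\begin{definition}[Ballot]
A \emph{ballot} is a 3-CNF formula $B$ over three disjoint sets of variables: a set $Z$ of \emph{cells}, owned by False, and sets $U$ and $V$, owned by True. One variable $o\in V$ is the \emph{output}. Each literal $\lambda$ over $U$ has a \emph{reply} $(z_\lambda,\beta_\lambda)\in Z\times\{0,1\}$, and different literals have different cells $z_\lambda$. We require two properties.
\begin{itemize}
\item[(B1)] For every cell $z$ and value $\beta$, some assignment to $U\cup V$ has $o=\beta$ and satisfies $B$ whenever $z=\beta$, regardless of the other cells.
\item[(B2)] Every satisfying assignment of $B$ has a \emph{witness}. This is a cell $z$ whose value $\beta$ equals that of $o$, such that $(z,\beta)$ is not the reply of any true literal over $U$.
\end{itemize}
The \emph{surplus} of the ballot is $W=|Z|-|U|$.
\end{definition}

Replies let False answer an early move in $U$ without revealing anything. We need ballots whose surplus is much larger than $|V|$.

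\subsection{The Grid Ballot}

The first construction addresses a cell by its row and column. The same idea underlies Chen's product encoding of the at-most-one constraint \cite{Chen}.

\begin{lemma}[Grid ballot]
\label{lem:grid}
For each $m\ge3$ there is a ballot with $U=\emptyset$, $W=m^2$ and $|V|\le6m+1$, in which each clause contains at most one cell.
\end{lemma}

\begin{proof}
Take cells $z_{a,b}$ for $1\le a,b\le m$, and give True the output $o$ and selectors $r_a$, $c^0_b$, $c^1_b$. For every cell, include the clauses
\begin{equation}
\label{eq:cell}
\bigl(\no{r_a}\vee\no{c^1_b}\vee z_{a,b}\bigr)\wedge\bigl(\no{r_a}\vee\no{c^0_b}\vee\no{z_{a,b}}\bigr).
\end{equation}
Also include
\[
(r_1\vee\dots\vee r_m)\wedge(\no{o}\vee c^1_1\vee\dots\vee c^1_m)\wedge(o\vee c^0_1\vee\dots\vee c^0_m),
\]
and split these three clauses using at most $3m$ more variables of $V$.

For (B1), given $z_{a,b}$ and $\beta$, set $o=\beta$ and $r_a=c^\beta_b=1$, and set all other selectors to $0$. The three long clauses hold, so the splitting variables can be set to satisfy their pieces. The only remaining clause says $z_{a,b}=\beta$.

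For (B2), a satisfying assignment with $o=\beta$ has some $r_a=1$ and some $c^\beta_b=1$. Then \eqref{eq:cell} gives $z_{a,b}=\beta$. There are no replies, so this cell is a witness.
\end{proof}

\subsection{The Band Ballot}

The grid ballot is enough for hardness at width 3, but its selectors occur in many clauses. To bound the occurrences, we keep only twelve diagonals of the grid. True then has linearly many variables in the number of cells, so almost all of them need replies.

\begin{lemma}[Band ballot]
\label{lem:band}
For each $m\ge13$ there is a ballot with $|Z|=12m$, $W=6m+72$ and $|V|=117$. Each clause contains at most one cell. Each cell occurs in two clauses, the output in four, and every other variable in at most $27$.
\end{lemma}

\begin{proof}
A \emph{pointer} $(p,r)$ of length $M$ is the standard unary encoding of a number. It has variables $p_k,r_k$ for $1\le k\le M$ and clauses
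\[
(\no{p_{k+1}}\vee p_k)\wedge(\no{r_k}\vee p_k)\wedge(\no{r_k}\vee\no{p_{k+1}})\wedge(\no{p_k}\vee p_{k+1}\vee r_k),
\]
simplified by reading $p_{M+1}$ as $0$. Its satisfying assignments correspond to the \emph{values} $v\in\{0,\dots,M\}$: we have $p_k=1$ exactly when $k\le v$, and $r_k=1$ exactly when $k=v$.

The cells are $z_{a,b}$ for $1\le a\le m$ and $a\le b\le a+11$. True has the output $o$, a row pointer $(p,r)$ of length $m$, and two column pointers $(q^0,c^0)$ and $(q^1,c^1)$ of length $m+11$. Besides the pointer clauses, include:
\begin{itemize}
\item[(i)] the unit clause $p_1$, and four binary clauses expressing $q^1_1=o$ and $q^0_1=\no{o}$;
\item[(ii)] the clauses $(\no{p_k}\vee q^0_k\vee q^1_k)$, $(\no{q^0_{k+11}}\vee p_k)$ and $(\no{q^1_{k+11}}\vee p_k)$, for $1\le k\le m$;
\item[(iii)] the clauses \eqref{eq:cell}, for every cell.
\end{itemize}
Write $\beta$ for the value of $o$. Group (i) says that the row pointer has a value $a\ge1$, column pointer $\beta$ has a value $b\ge1$, and the other column pointer has value $0$. Given this, (ii) says exactly that $a\le b\le a+11$, and then (iii) says exactly that $z_{a,b}=\beta$. This proves (B1).

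Let $U$ consist of $p_k,r_k,q^0_k,c^0_k,q^1_k,c^1_k$ for $13\le k\le m$, and let $V$ hold True's other variables. Then $W=12m-6(m-12)=6m+72$ and $|V|=1+2\cdot12+4\cdot23=117$.

There are twelve kinds of literal over $U$, from six families of variables and two signs. Number the kinds $0,\dots,11$. Let $\lambda$ have kind $d$ and subscript $k$. Put $k'=k-1$ if $\lambda$ is positive and $k'=k$ if it is negative. If $\lambda$ is true, then its pointer does not have value $k'$. Define the reply of $\lambda$ to be
\[
\begin{cases}
(z_{k',\,k'+d},\ 0) & \text{if $\lambda$ belongs to the row pointer,}\\
(z_{k'-d,\,k'},\ \gamma) & \text{if $\lambda$ belongs to column pointer $\gamma$.}
\end{cases}
\]
These cells exist because $12\le k'\le m$. They are distinct, because the diagonal of the cell determines the kind, and its place on that diagonal determines $k$.

Now take a satisfying assignment, with $a,b,\beta$ as above. If $(z_{a,b},\beta)$ is the reply of $\lambda$, then the pointer of $\lambda$ has value $k'$, so $\lambda$ is false. Hence $z_{a,b}$ is a witness, which proves (B2).

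Finally, each $r_k$ occurs in at most $3+24$ clauses, each $c^\gamma_k$ in at most $3+12$, and each $p_k$ or $q^\gamma_k$ in at most $6+4$.
\end{proof}

\section{Partitioned 3-CNF}
\label{sec:hard}

\subsection{The Construction}
\label{sec:construction}

Fix a position of \ruleset{Partitioned CNF}, called the \emph{source game}. Its formula is $\varphi$, True owns $x_1,\dots,x_n$, and False owns $y_1,\dots,y_n$. Let $L\ge n$ be its size.

An \emph{encoding} of $\varphi$ is a 3-CNF formula $\varphi^*$ over $x_1,\dots,x_n$, $o_1,\dots,o_n$ and some auxiliary variables, with this property: for all $\alpha,\beta\in\{0,1\}^n$, we have $\varphi(\alpha,\beta)=1$ if and only if $\varphi^*$ has a satisfying assignment with every $x_i=\alpha_i$ and $o_i=\beta_i$.

Choose an encoding, a ballot of surplus $W$, and an integer $h\ge0$. Put $g=h+1$. The new formula $f$ is the conjunction of the following parts.
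\begin{itemize}
\item For each $i$, a \emph{block} of $W+g$ variables of True, arranged in a path that starts with $x_i$. Neighbors $u,v$ on the path are forced to differ by $(u\vee v)\wedge(\no{u}\vee\no{v})$.
\item For each $i$, a copy of the ballot with variable sets $Z_i,U_i,V_i$ and output $o_i$.
\item The encoding $\varphi^*$, whose variables all belong to True.
\end{itemize}
Let $S$ be the union of $V_1,\dots,V_n$ and the auxiliary variables of $\varphi^*$. Give False
\[
D=ng+|S|
\]
dummies. The players then own equally many variables, since
\[
N=n(W+g)+n|U|+|S|=n|Z|+D.
\]

A block is \emph{open} once one of its variables has been assigned. That first assignment extends in exactly one way to a satisfying assignment of the block. We write $\alpha_i$ for the value of $x_i$ in this extension, and regard opening the block as the source move $x_i=\alpha_i$. In this way each source move buys its maker about $W$ waiting moves.

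\subsection{Simulating the Source Game}

\begin{lemma}[Simulation]
\label{lem:sim}
If $W\ge D$, then the winner of the source game wins the new position with margin $h$.
\end{lemma}

\begin{proof}
Neither strategy below ever skips. We will use the following observation twice. If the player using the strategy is about to move, has made $t$ moves, and faces an opponent who still has variables, then that opponent has made at least $t-h$ moves. This holds whoever starts.

\medskip
\noindent\textbf{Suppose True wins the source game.}
Call ballot $i$ \emph{revealed} once False has assigned one of its cells. Let $\beta_i$ be the value of the first such cell. Let $\sigma_i$ be the assignment to $U_i\cup V_i$ that (B1) gives for this cell and value. True regards this event as the source move $y_i=\beta_i$. On each turn he uses the first rule that applies.
\begin{itemize}
\item[(T1)] Assign a remaining variable of an open block, consistently with that block, or a remaining variable of $U_i$ for a revealed ballot $i$, according to $\sigma_i$.
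\item[(T2)] If $j<n$ blocks are open, take the first $j$ revealed ballots, in order, as False's first $j$ source moves. Open a block according to the next move of the winning source strategy.
\item[(T3)] Assign a variable of $S$, as described below.
\end{itemize}

We claim that whenever (T1) does not apply and $S$ is untouched, the number $k$ of revealed ballots is at least the number $j$ of open blocks. This is clear if $j=0$ or $k=n$, so assume $j\ge1$ and $k<n$. True has made exactly $j(W+g)+k|U|$ moves. False still has variables and has made at most $k|Z|+D$ moves. By the observation,
\[
k|Z|+D\ \ge\ j(W+g)+k|U|-h.
\]
Since $D\le W$ and $jg>h$, we get $(k+1)W\ge kW+D>jW$. Thus $k\ge j$.

The claim shows that (T2) is well defined. It also shows that all $n$ ballots are revealed when (T3) is first reached. At that time the source game is complete, and $\varphi(\alpha,\beta)=1$. True assigns each $V_i$ according to $\sigma_i$, which gives $o_i=\beta_i$, and assigns the rest of $S$ so as to satisfy $\varphi^*$. The blocks are satisfied, and by (B1) so are the ballots, however False finishes. True wins.

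\medskip
\noindent\textbf{Suppose False wins the source game.}
She regards each ballot as \emph{sealed} until she \emph{casts} it in rule (F3). On each turn she uses the first rule that applies.
\begin{itemize}
\item[(F1)] If True has just made a literal $\lambda$ over $U_i$ true, and ballot $i$ is sealed, play the reply: set $z_\lambda=\beta_\lambda$ in that ballot.
\item[(F2)] Assign a remaining dummy, or give the value $\beta_i$ to a remaining cell of a cast ballot $i$.
\item[(F3)] If $j$ ballots are cast, take the first $j+1$ opened blocks, in order, as True's first $j+1$ source moves. Let $y_i=\beta_i$ be the answer of the winning source strategy. Cast ballot $i$, and give the value $\beta_i$ to one of its remaining cells.
\end{itemize}

Only replies are played in a sealed ballot, and different literals have different reply cells. So (F1) is always legal. There are at most $|U|<|Z|$ replies in a ballot, so a sealed ballot always has a remaining cell.

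We claim that at least $j+1$ blocks are open whenever (F3) is reached. We have $j<n$, because False has a variable left and (F2) does not apply. Let $R$ be the number of replies played in ballots that are still sealed. Since (F1) does not apply, $R$ is also the number of moves True has made in the sets $U_i$ of those ballots. False has made exactly $j|Z|+D+R$ moves. If at most $j$ blocks are open, then True still has variables and has made at most
\[
j(W+g)+j|U|+R+|S|\ =\ j|Z|+jg+R+|S|
\]
moves. The observation gives $D-h\le jg+|S|$, that is, $(n-j)g\le h$. This is impossible because $g>h$, and the claim follows.

So the strategy is well defined. Every ballot is eventually cast, and the resulting source play has $\varphi(\alpha,\beta)=0$. Suppose that the final assignment satisfies $f$. The block clauses give $x_i=\alpha_i$. By (B2), ballot $i$ has a witness, which cannot have been assigned by (F1). Every cell of that ballot not assigned by (F1) has value $\beta_i$, so $o_i=\beta_i$. Since $\varphi^*$ is satisfied, $\varphi(\alpha,\beta)=1$, a contradiction. False wins.
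\end{proof}

\subsection{\cclass{PSPACE}-completeness}

\begin{theorem}[Hardness in 3-CNF]
\label{thm:main}
\ruleset{Partitioned CNF} is \cclass{PSPACE}-complete on 3-CNF formulas, even when
\begin{itemize}
\item each clause contains at most one variable of False,
\item each variable of False occurs in at most two clauses, and
\item each variable of True occurs in at most $27$ clauses.
\end{itemize}
For every fixed $\varepsilon>0$, it remains \cclass{PSPACE}-hard under these restrictions and the promise that one of the players wins with margin $N^{1-\varepsilon}$.
\end{theorem}

\begin{proof}
A game lasts $2N$ moves, so its tree can be searched in polynomial space.

For hardness, we reduce from Theorem \ref{thm:schaefer}. To encode $\varphi$, rename each $y_i$ to $o_i$ and split the long clauses. Then, as in \cite{Tovey}, replace each occurrence of a variable by a fresh copy, and join the variable and its copies in a cycle of implications. This encoding has $O(L)$ auxiliary variables, and each variable occurs in at most three of its clauses.

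Use the band ballot of Lemma \ref{lem:band}. The three restrictions then hold: the variables shared between parts of $f$ are the $x_i$ and $o_i$, and each occurs in at most seven clauses. Also, $117n\le|S|=O(L)$, and $|S|$ does not depend on $m$.

Fix an integer $t\ge2/\varepsilon$ and put $h=|S|^t$, $g=h+1$ and $m=ng$. The position can be built in polynomial time. We have $D\le2ng\le W$, so by Lemma \ref{lem:sim} the winner of the source game wins with margin $h$. Finally,
\[
N=12nm+D\le14n^2g\le28n^2h\le|S|^2h=h^{1+2/t},
\]
so $h\ge N^{1-\varepsilon}$.
\end{proof}

\begin{corollary}
The game on 3-CNF formulas is \cclass{PSPACE}-complete for each of the four choices of who moves first and who moves last, where a player who does both owns one extra variable.
\end{corollary}

\begin{proof}
Use the positions just constructed, whose margin is at least $1$. The winner does not depend on who starts. If one player is to move both first and last, give that player an extra dummy. If that player is the winner, they play the dummy first. Otherwise the winner treats a move on the dummy as a skip.
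\end{proof}

\section{Restricted Clause Types}
\label{sec:types}

In this section we use the standard rules: True starts, nobody skips, and so False moves last.

\subsection{When Waiting Does Not Help}

The \emph{residue} of a clause is obtained by deleting the literals on False's variables. The residue of a formula is the set of residues of its clauses. If the residue is satisfiable, True wins by playing a satisfying assignment and ignoring False. The converse fails for the sample game of Section \ref{sec:sample}, but it holds in the following two cases.

\begin{lemma}[Residues]
\label{lem:residue}
Suppose that either
\begin{itemize}
\item[(a)] every clause containing a negated variable of False has width at most two, or
\item[(b)] the formula is Horn.
\end{itemize}
Then True wins if and only if the residue is satisfiable.
\end{lemma}

\begin{proof}
Assume the residue is unsatisfiable. We give a winning strategy for False.

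(a) After each move, delete the satisfied clauses and the false literals. This preserves condition (a). A move of True keeps the residue unsatisfiable. Consider a turn of False with an unsatisfiable residue, where she has $k$ variables left and True has $k-1$.

If the residue contains the empty clause, then some clause has no variable of True. False falsifies it and wins.

Otherwise, every clause with a negated variable of False has the form $\no{y}\vee\lambda$, where $\lambda$ is a literal on a variable of True. Let $\Lambda$ be the set of these literals. For each $\lambda\in\Lambda$, choose one such clause $\no{y_\lambda}\vee\lambda$. If $\Lambda$ contains both $\lambda$ and $\no{\lambda}$, then False sets $y_\lambda$ and $y_{\no{\lambda}}$ to $1$, in one or two turns, and wins.

In the remaining case $|\Lambda|\le k-1$, so False has a variable $y$ different from every $y_\lambda$. She sets $y=0$. This satisfies only clauses of the form $\no{y}\vee\lambda$, and the residue of each is still supplied by $\no{y_\lambda}\vee\lambda$. The residue of the formula is therefore unchanged.

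On her last turn True has no variables, so an unsatisfiable residue contains the empty clause. Hence she reaches one of the two winning cases.

(b) Let $f_0$ consist of the clauses that contain a variable of True positively. False's variables occur only negatively in $f_0$. Each clause in the residue of $f_0$ has exactly one positive literal, so this residue has a least satisfying assignment. That assignment must falsify the residue of some other clause $C$. The residue of $C$ has no positive literal, so every assignment satisfying the residue of $f_0$ falsifies it.

If $C$ has a positive literal, let $y$ be its variable, which belongs to False. Otherwise let $y$ be any variable of False. She sets all her other variables to $1$ and keeps $y$ for the last move of the game. If True's assignment falsifies the residue of a clause of $f_0$, she wins with $y=1$. If not, it falsifies the residue of $C$, and she chooses $y$ so as to falsify $C$.
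\end{proof}

\subsection{The Trichotomy}

\begin{theorem}[Trichotomy]
\label{thm:tri}
Let $\Gamma$ be a closed set of types, and restrict \ruleset{Partitioned CNF} to $\Gamma$-formulas.
\begin{enumerate}
\item If all $(i,j)\in\Gamma$ have $i+j\le2$, or all have $i\le1$, or all have $j\le1$, then the game is in \cclass{P}.
\item Otherwise, if the types in $\Gamma$ with $i+j\ge3$ all have $j=0$, or all have $i=0$, then the game is \cclass{NP}-complete.
\item In all other cases the game is \cclass{PSPACE}-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Negating every literal exchanges the two coordinates of each type and preserves the winner. So in cases 1 and 2, Lemma \ref{lem:residue} shows that True wins exactly when the residue is satisfiable. In case 1 the residue is a 2-CNF, Horn or dual Horn formula, and its satisfiability can be decided in polynomial time. In case 2 we obtain membership in \cclass{NP}.

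Outside case 1, closure implies that $\Gamma$ contains $(2,0)$, $(0,2)$, $(1,0)$, $(0,1)$ and a type of width 3. We can therefore give a variable $u$ of True a \emph{twin} $u'$, also his, with the clauses $(u\vee u')\wedge(\no{u}\vee\no{u'})$. Replacing $u$ by $\no{u'}$, or $\no{u}$ by $u'$, changes the sign of an occurrence without changing its meaning.

In case 2 we may assume $(3,0)\in\Gamma$. Given an instance of 3-SAT, give True all its variables and their twins, and rewrite each original clause with positive literals. Give False only dummies. True wins exactly when the instance is satisfiable, so the game is \cclass{NP}-hard.

In case 3, $\Gamma$ has a type of width at least 3 with a positive literal, and one with a negative literal. By closure, for each width $w\in\{1,2,3\}$ and each sign, $\Gamma$ has a type of width $w$ that uses that sign. Hence any clause of width at most 3 with at most one variable of False can be given a type in $\Gamma$ by changing only the signs of True's literals.

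Apply this to the grid ballot of Lemma \ref{lem:grid}, placing the twins in $V$. The result is a ballot that is a $\Gamma$-formula, with $U=\emptyset$, $W=m^2$ and $|V|\le12m+2$. Apply it also to the encoding used for Theorem \ref{thm:main}, treating all its twins as new auxiliary variables. The block clauses already have types $(2,0)$ and $(0,2)$. So the construction of Section \ref{sec:construction}, with $h=0$, produces a $\Gamma$-formula with $D=O(nm+L)$. A suitable $m=O(L)$ gives $W\ge D$. Hardness now follows from Lemma \ref{lem:sim} and Theorem \ref{thm:schaefer}.
\end{proof}

\section{Either-Local-Same}
\label{sec:els}

In \ruleset{either-local-same}, the players Even and Odd alternately assign the variables in a prescribed order, with Even starting. On a CNF formula, a move is illegal if afterward some clause has all its literals assigned and false. A player without a move loses.

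The arXiv version of \cite{Burke} asks whether this ruleset and the two \ruleset{anywhere-same} rulesets are hard on 3-CNF formulas. Burke's reductions for the latter two can already be written in 2-CNF. A short reduction settles the remaining case.

\begin{theorem}
\ruleset{Either-local-same} is \cclass{PSPACE}-complete on 2-CNF formulas.
\end{theorem}

\begin{proof}
Membership follows by searching the game tree. For hardness, take a \ruleset{QBF} instance $\exists x_0\forall x_1\cdots\forall x_{n-1}:C_1\wedge\dots\wedge C_m$ with $n$ even and each $C_j$ a clause. Use the order
\[
x_0,\dots,x_{n-1},\ d_1,c_1,\ \dots,\ d_m,c_m,\ z,
\]
so that Odd assigns each $c_j$, while Even assigns $z$ and the dummies $d_j$. The formula is
\[
z\ \wedge\ \bigwedge_{j=1}^m\Bigl((\no{z}\vee c_j)\wedge\bigwedge_{\lambda\in C_j}(\no{\lambda}\vee c_j)\Bigr).
\]
Both values are legal for every $x_i$ and $d_j$. The move $c_j=1$ is always legal, and $c_j=0$ is legal exactly when $C_j$ is false. So play reaches $z$. There Even has a legal move, and wins by making it, exactly when every $c_j$ is $1$. Odd can prevent this exactly when some $C_j$ is false. Thus Even wins if and only if the quantified formula is true.
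\end{proof}

\section{Conclusions}

Together with the 2-CNF algorithm of \cite{RW}, Theorem \ref{thm:main} shows that Schaefer's partitioned game becomes \cclass{PSPACE}-complete at width exactly three, unless $\cclass{P}=\cclass{PSPACE}$. A reduction that starts from this game needs only gadgets for short clauses and for variables with boundedly many occurrences. It can also tolerate many spare moves on either side.

The trichotomy shows where the hardness comes from. Outside the three tractable families, ballots can be built as soon as False's variables may appear with both signs in clauses of width three. When they may not, True gains nothing from watching her moves, and the game is ordinary satisfiability.

\section{Future Work}

\subsection{Other Families of Formulas}

The bound of 27 occurrences has not been optimized, and our ballots are not planar. It would be useful to know the least bound, and whether the game is hard on planar 3-CNF formulas. Theorem \ref{thm:tri} covers clauses, and Lemma \ref{lem:residue} uses the fact that False moves last. We leave open the classification for arbitrary Boolean constraints, and for games in which True moves last.

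\subsection{Shared Variables}

Our results do not settle width 3 for \ruleset{either-anywhere-different} or \ruleset{by-player-anywhere-different}. Ballots rely on ownership: if False could assign the selectors, she could falsify a ballot herself.

\begin{thebibliography}{99}

\bibitem{AO}
L.~Ahlroth and P.~Orponen.
Unordered constraint satisfaction games.
In \emph{Proc.\ 37th MFCS}, pages 64--75, 2012.

\bibitem{Burke}
K.~Burke.
$2^3$ quantified Boolean formula games and their complexities.
\emph{Integers}, 15A:\#A3, 2015. Also arXiv:1401.3687.

\bibitem{Chen}
J.~Chen.
A new SAT encoding of the at-most-one constraint.
In \emph{Proc.\ Workshop on Constraint Modelling and Reformulation}, 2010.

\bibitem{CKS}
N.~Creignou, S.~Khanna, and M.~Sudan.
\emph{Complexity Classifications of Boolean Constraint Satisfaction Problems}.
SIAM, 2001.

\bibitem{Galliot}
F.~Galliot.
4-uniform Maker-Breaker and Maker-Maker games are PSPACE-complete.
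arXiv:2509.13819, 2025.

\bibitem{GGS}
F.~Galliot, S.~Gravier, and I.~Sivignon.
Maker-Breaker is solved in polynomial time on hypergraphs of rank 3.
arXiv:2209.12819, 2022.

\bibitem{RW}
M.~L. Rahman and T.~Watson.
Complexity of unordered CNF games.
\emph{ACM Transactions on Computation Theory}, 12(3):18:1--18:18, 2020. Preliminary version in ISAAC 2018.

\bibitem{RW3}
M.~L. Rahman and T.~Watson.
Tractable unordered 3-CNF games.
In \emph{Proc.\ 14th LATIN}, pages 360--372, 2020.

\bibitem{SchaeferGames}
T.~J. Schaefer.
On the complexity of some two-person perfect-information games.
\emph{Journal of Computer and System Sciences}, 16(2):185--225, 1978. Preliminary version in STOC 1976.

\bibitem{SchaeferSAT}
T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{Proc.\ 10th STOC}, pages 216--226, 1978.

\bibitem{Tovey}
C.~A. Tovey.
A simplified NP-complete satisfiability problem.
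\emph{Discrete Applied Mathematics}, 8(1):85--89, 1984.

\end{thebibliography}

\end{document}
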